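\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\lmb}{\vec{\lambda}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the second moment theorem for lattices over linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quality of a lattice quantizer at high rates is measured by its
normalized second moment (NSM). For each prime $q$, Kudryashov and Yurkov
found an explicit NSM value which is approached by lattices over long
$q$-ary linear codes.

We give a short self-contained proof of their theorem. Its constants are
determined by the second moment and the entropy of one probability density.
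With this density, Jensen's inequality bounds the quantization error from
below for every code, and from above on average over linear codes. The two
bounds meet by the law of large numbers. No typical sets, large deviation
estimates, or variances over the code ensemble are needed.

We also prove their corollary that the NSM value tends to $1/(2\pi e)$ and
the code rate tends to $1/2$ as the prime $q$ grows. Along the way we show
that the corresponding distortion is $q/(4\sqrt2\,\pi)+O(\ln q)$, which
corrects a constant in the original derivation.
\end{abstract}

{\bf Index terms}---Construction A, Jensen's inequality, lattice
quantization, likelihood encoder, linear codes, normalized second moment,
random coding

\section{Introduction}

For a memoryless source with a smooth density and a small mean square error,
the rate of an entropy-coded lattice quantizer exceeds the Shannon
rate-distortion function by about
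\[
\tfrac12\log_2(2\pi e\,G)
\]
bits per sample, where $G$ is the \emph{normalized second moment} (NSM) of
the lattice. The integers have $G=1/12$. The best lattices of growing
dimension approach $1/(2\pi e)\approx0.0585$, which is a gain of 1.53 dB
\cite{ZF}.

A convenient source of lattices is Construction A \cite{CS}, which repeats a
$q$-ary linear code periodically in $\ZZ^n$. Erez, Litsyn, and Zamir
\cite{ELZ} showed that such lattices approach $1/(2\pi e)$, and Ordentlich
and Erez \cite{OE} gave a more elementary proof. In both papers $q$ grows
with the length $n$; in \cite{OE} it is of order $n^{3/2}$.

A fixed prime $q$ was treated by Kudryashov and Yurkov. Their theorem was
obtained by random coding in \cite{KY07} and is restated as Theorem 1 of
\cite{KY08}, whose formulation we follow. It expresses an achievable NSM
through a root of a transcendental equation. The values reported in
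\cite{KY08} are 0.0598 for $q=2$ and 0.0587 for $q=3$, so even binary codes
lose only about 0.1 dB.

The usual route to such a result has two stages. One first counts the words
which are close to a typical source sequence. Wang and He
\cite[Sec.~II]{WH}, who studied the same problem for nonlinear random codes,
do this with types over a continuous alphabet, large deviations, and Lagrange
multipliers. One then shows that a random linear code is likely to contain
one of the counted words. This is done with a random shift, pairwise
independence of the codewords, and a variance estimate; see, for example,
Gariby and Erez \cite{GE}. The resulting probability of excess distortion
must still be converted into a mean square error.

Can the mean square error be estimated directly, without either stage? We
show that it can. We use a density whose integer translates add up to one.
Because of this property, its sum over a random lattice is estimated in one
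line for each fixed prime $q$. Two applications of Jensen's inequality then
give the bounds (\ref{lower}) and (\ref{upper}) below, which hold at every
length and together imply the theorem.

The ingredients have earlier sources. The density and, in essence, the lower
bound appear in \cite[Sec.~II-A]{WH}. Choosing a codeword with probability
proportional to its likelihood and applying Jensen's inequality to the
normalizing sum is the technique of Yassaee, Aref, and Gohari \cite{YAG}; see
also the likelihood encoder of Song, Cuff, and Poor \cite{SCP}. The averaging
over linear codes is that of Loeliger \cite{Loe}. The closest work in method
is due to Ordentlich \cite{Ord}. He combines a first moment with Jensen's
inequality to bound the distribution function of the quantization error, for
random real lattices and for binary codes in the Hamming metric. Our
contribution is to combine these ideas into a direct bound on the Euclidean
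error for fixed $q$, and to locate the roots of the equation for large $q$.
No result of these papers is assumed in the proofs.

Section \ref{sec:statement} contains the definitions, the theorem, and its
corollary for large alphabets. The theorem is proved in Section
\ref{sec:proof}. In the Appendix we compare the statement with that of
\cite{KY08} and prove the corollary.

\section{Lattices over linear codes}
\label{sec:statement}

Fix a prime $q$. A linear $(n,k)$ code $C$ over $GF(q)$ gives the lattice
\[
\Lambda=\{\lmb\in\ZZ^n:\ \lmb\bmod q\in C\},
\qquad q\ZZ^n\subseteq\Lambda\subseteq\ZZ^n .
\]
Its Voronoi region $\mR$ is the set of points which are closer to the origin
than to any other point of $\Lambda$. We use two standard facts.
\begin{itemize}
\item The translates $\mR+\lmb$, $\lmb\in\Lambda$, partition $\RR^n$ up to a
null set. The volume of $\mR$ is the index of $\Lambda$ in $\ZZ^n$, that is,
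$V=q^{n-k}$.
\item Since $q\ZZ^n\subseteq\Lambda$, the region $\mR$ lies in the cube
$I^n$, where $I=[-q/2,q/2)$.
\end{itemize}
The mean square error and the NSM of the lattice are
\begin{equation}
\label{DG}
D(C)=\frac1{nV}\int_{\mR}\|\vec x\|^2\dd\vec x,
\qquad
G(C)=D(C)\,V^{-2/n}.
\end{equation}
The result is expressed through the function
\begin{equation}
\label{g}
g(s,x)=\frac1q\sum_{j=0}^{q-1}e^{s\rho(x,j)},
\qquad
\rho(x,j)=\min_{l\in\ZZ}(x-j-ql)^2,
\end{equation}
which is even and has period 1 in $x$.

\begin{theorem}[Kudryashov and Yurkov]
\label{main}
For every prime $q$ the equation
\begin{equation}
\label{root}
d=2\int_0^{1/2}
\left.\frac{\frac{\partial}{\partial s}g(s,x)}{g(s,x)}\right|_{s=-1/(2d)}\dd x
\end{equation}
has a positive solution. Let $d_0$ be any positive solution, and put
\begin{equation}
\label{R0}
R_0(q)=\frac1{\ln q}\left(-\frac12
-2\int_0^{1/2}\ln g\Bigl(-\frac1{2d_0},x\Bigr)\dd x\right).
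\end{equation}
Then there are $q$-ary linear codes $C_n$ of lengths $n=1,2,\ldots$ whose
rates tend to $R_0(q)$ and for which
\begin{equation}
\label{limit}
\lim_{n\to\infty}G(C_n)=d_0\,q^{2(R_0(q)-1)} .
\end{equation}
\end{theorem}

We write $G_\infty(q)$ for the limit (\ref{limit}). For large alphabets these
quantities behave as follows.

\begin{corollary}
\label{cor}
Choose any positive solution $d_0$ of (\ref{root}) for each prime $q$. Then,
as $q\to\infty$,
\[
d_0=\frac{q}{4\sqrt2\,\pi}+O(\ln q),\qquad
G_\infty(q)\to\frac1{2\pi e},\qquad
R_0(q)\to\frac12 .
\]
\end{corollary}

The last two relations form Corollary 1 of \cite{KY08}. They involve no codes,
and we postpone their proof to the Appendix.

\section{Bounds on the quantization error}
\label{sec:proof}

To prove Theorem \ref{main}, we begin by identifying its constants. Reduced
modulo $q$ into $I$, the numbers $x-j$ in (\ref{g}) become the $q$ points of
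$(x+\ZZ)\cap I$. Hence
\begin{equation}
\label{theta}
q\,g(s,x)=\sum_{z\in(x+\ZZ)\cap I}e^{sz^2}.
\end{equation}
For $d>0$ put $s=-1/(2d)$ and define
\begin{equation}
\label{f}
f(z)=\frac{e^{sz^2}}{q\,g(s,z)}\quad\mbox{for }z\in I,
\qquad f(z)=0\quad\mbox{for }z\notin I .
\end{equation}
By (\ref{theta}), $\sum_{j\in\ZZ}f(x+j)=1$ for all $x$. Thus $f$ is the
density of a random variable which is uniform modulo 1. Its second moment
\[
m(d)=\int_{-1/2}^{1/2}\sum_{j\in\ZZ}(x+j)^2f(x+j)\dd x
=\int_{-1/2}^{1/2}\frac{\frac{\partial}{\partial s}g(s,x)}{g(s,x)}\dd x
\]
is the right-hand side of (\ref{root}). The integrand lies between $x^2$ and
$q^2/4$, so the continuous function $m$ takes its values in $[1/12,q^2/4]$.
Therefore it has a fixed point, and every fixed point satisfies
\begin{equation}
\label{range}
1/12\le d_0\le q^2/4 .
\end{equation}

From now on $d=d_0$. Let $L=\int_0^1\ln\bigl(q\,g(s,x)\bigr)\dd x$. By
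(\ref{f}) and (\ref{R0}), the entropy of $f$ is
\begin{equation}
\label{h}
h=-\int_I f\ln f\dd z=\frac12+L=(1-R_0(q))\ln q .
\end{equation}
We have $0<h\le\ln q$, because $f<1$ and $I$ has length $q$. Let $\vec Z$ be
a random vector with density $F(\vec z)=f(z_1)\cdots f(z_n)$. This density is
positive exactly on $I^n$, and
\begin{equation}
\label{unity}
\sum_{\vec v\in\ZZ^n}F(\vec z+\vec v)=1\qquad\mbox{for all }\vec z .
\end{equation}

The \emph{first} step is a lower bound for every code. Since
$\Lambda\subseteq\ZZ^n$, a uniform point of $\mR$ is uniform modulo $\ZZ^n$.
So each function $\ln(q\,g(s,x_i))$ has mean $L$ over $\mR$, and Jensen's
inequality gives
\begin{equation}
\label{lower}
\frac{D(C)}{2d}+L
=-\frac1{nV}\int_{\mR}\ln F\dd\vec x
\ \ge\ -\frac1n\ln\left(\frac1V\int_{\mR}F\dd\vec x\right)
\ \ge\ \frac{\ln V}{n}.
\end{equation}

The \emph{second} step is an upper bound on average. Put
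\[
S(\vec x)=\sum_{\lmb\in\Lambda}F(\vec x+\lmb),
\qquad
u(\vec x)=\frac{q^2}4-\frac{\|\vec x\|^2}{n}.
\]
The function $S$ is $\Lambda$-periodic, and it is positive because
$\vec x+q\ZZ^n$ meets $I^n$. On $I^n$ we have $0\le u\le q^2/4$. For
$\vec x\in\mR$ the value $u(\vec x)$ is the largest of the values
$u(\vec x+\lmb)$, so it is at least their weighted mean:
\[
u(\vec x)\ge\sum_{\lmb\in\Lambda}
u(\vec x+\lmb)\,\frac{F(\vec x+\lmb)}{S(\vec x+\lmb)} .
\]
Integrate over $\mR$ and divide by $V$. Since the translates of $\mR$
partition $\RR^n$, we get
\begin{equation}
\label{soft}
\frac{q^2}4-D(C)\ge\E\frac{u(\vec Z)}{V S(\vec Z)} .
\end{equation}

Let a bar denote the average over all linear $(n,k)$ codes. By symmetry, each
nonzero word belongs to the same fraction $(q^k-1)/(q^n-1)\le1/V$ of these
codes. For $\vec z\in I^n$ the nonzero vectors of $q\ZZ^n$ contribute nothing
to $S(\vec z)$. Hence (\ref{unity}) gives
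\[
\overline{S(\vec z)}\le F(\vec z)+1/V,\qquad \vec z\in I^n .
\]
We average (\ref{soft}) and apply Jensen's inequality
$\overline{1/S}\ge1/\overline S$ to obtain
\[
\frac{q^2}4-\overline{D(C)}\ \ge\ \E\frac{u(\vec Z)}{1+VF(\vec Z)}
\ \ge\ \E u(\vec Z)-\frac{q^2}4\,\E\min\{1,VF(\vec Z)\}.
\]
Since $\E u(\vec Z)=q^2/4-d_0$, this is the bound
\begin{equation}
\label{upper}
\overline{D(C)}\le d_0+\frac{q^2}4\,\E\min\{1,VF(\vec Z)\}.
\end{equation}

The \emph{third} step is the choice of the dimension. For large $n$ define
$k\in\{0,\ldots,n\}$ by
\[
n-k=\bigl\lfloor (nh-n^{2/3})/\ln q\bigr\rfloor ,
\]
and let $C_n$ be an $(n,k)$ code with $D(C_n)\le\overline{D(C)}$. For the
finitely many remaining lengths take any codes. Then $n^{-1}\ln V\to h$, so
$k/n\to R_0(q)$ by (\ref{h}). Moreover,
\[
\ln\bigl(VF(\vec Z)\bigr)\le\sum_{i=1}^n\bigl(\ln f(Z_i)+h\bigr)-n^{2/3}.
\]
The summands are independent, uniformly bounded, and have mean zero, so their
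sum has variance $O(n)$. Thus $VF(\vec Z)\to0$ in probability, and
(\ref{upper}) gives $D(C_n)\le d_0+o(1)$. Since $h=1/2+L$, inequality
(\ref{lower}) gives $D(C_n)\ge d_0-o(1)$. By (\ref{DG}) and (\ref{h}),
\[
G(C_n)\to d_0\,e^{-2h}=d_0\,q^{2(R_0(q)-1)},
\]
and Theorem \ref{main} is proved. \hfill$\blacksquare$

\section*{Appendix}

{\bf Comments on the statement of Theorem \ref{main}.}

In \cite{KY08} the conclusion is that, for each $\varepsilon>0$, some
sequence of codes has NSM within $\varepsilon$ of $d_0q^{2(R_0(q)-1)}$ at all
large lengths. The limit (\ref{limit}) gives this two-sided estimate with one
sequence for all $\varepsilon$. The metric is written there as
$\min\{(x-j)^2,(|x-j|-q)^2\}$, which agrees with (\ref{g}) for
$0\le x\le1/2$ and $0\le j\le q-1$.

The formula for $R_0(q)$ is printed in \cite{KY08} with $g(1/(2d_0),x)$. This
is a sign misprint: it would give $g\ge1$ and a negative code rate, and the
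appendix of that paper works with $s=-1/(2d_0)$, as we do.

The proof of the corollary in \cite{KY08} inserts $d=q/(2\pi e)$ into
(\ref{root}) and checks that the two sides agree to leading order. Such
agreement does not locate a root. The correct denominator is
$4\sqrt2\,\pi\approx17.77$ rather than $2\pi e\approx17.08$, although the two
limits are not affected. For this reason we work with the exact equation.

\medskip
{\bf Proof of Corollary \ref{cor}.}

Let $q$ be a large prime, let $d=d_0$, and let $\gamma$ be the Gaussian
density with mean 0 and variance $d$. On $J=[-1/2,1/2]$ consider the even
functions
\[
p(x)=\sum_{|j|<q/2}\gamma(x+j),\qquad
r(x)=\sum_{|j|>q/2}\gamma(x+j),\qquad
P=p+r,
\]
where $j$ runs over integers. By (\ref{theta}), $q\,g(s,x)=\sqrt{2\pi d}\,p(x)$
on $J$. So (\ref{h}) and $G_\infty(q)=de^{-2h}$ give
\begin{equation}
\label{viap}
(1-R_0(q))\ln q=\frac12\ln(2\pi ed)+\int_J\ln p\dd x,
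\qquad
G_\infty(q)=\frac{1}{2\pi e}\exp\Bigl(-2\int_J\ln p\dd x\Bigr).
\end{equation}
It is therefore enough to prove the formula for $d_0$ and to show that
$p\to1$ uniformly on $J$.

The \emph{first} step is to rewrite the equation. Since
$z^2\gamma(z)=d\,\gamma(z)+d^2\gamma''(z)$, equation (\ref{root}) says that
$\int_Jp''/p\dd x=0$. As $\gamma'$ is odd, all terms of $p'(1/2)$ cancel in
pairs except $\gamma'(q/2)$. Integrating $(p'/p)'=p''/p-(p'/p)^2$ over $J$,
we obtain
\begin{equation}
\label{exact}
\int_J\Bigl(\frac{p'}{p}\Bigr)^2\dd x=\frac{2b}{p(1/2)},
\qquad
b=-\gamma'(q/2)=\frac{q\,e^{-q^2/(8d)}}{2d\sqrt{2\pi d}} .
\end{equation}
Put $y=q/(2\sqrt d)$. Then $y\ge1$ by (\ref{range}), and
$b=4q^{-2}y^3e^{-y^2/2}/\sqrt{2\pi}=O(q^{-2})$.

The \emph{second} step is to estimate $P$ and $r$. The periodized Gaussian
density $P$ has the Fourier series
\[
P(x)=1+2\sum_{l\ge1}a^{l^2}\cos2\pi lx,
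\qquad a=e^{-2\pi^2d}\le e^{-\pi^2/6}<\frac15 .
\]
In particular $P'(1/2)=0$, so $r'(1/2)=b$. The function $r$ is convex on $J$,
since $\gamma''(z)\ge0$ for $|z|\ge q/2\ge\sqrt d$. Being also even, it
satisfies $|r'|\le b$ on $J$. Its integral over $J$ is
$\tau=\Pr\{|\xi|>y\}<1/3$, where $\xi$ is a standard Gaussian variable. Hence
$0\le r\le\tau+b$, and
\begin{equation}
\label{flat}
|p-1|\le\frac{2a}{1-a}+\tau+b\le\frac56+b\qquad\mbox{on }J .
\end{equation}

The \emph{third} step is to compare the two sides of (\ref{exact}). We write
$A\asymp B$ if $A/B$ lies between positive absolute constants for large $q$,
and $\|\cdot\|_2$ for the norm of $L^2(J)$. By (\ref{flat}) we have
$p\asymp1$, so (\ref{exact}) gives $\|p'\|_2\asymp\sqrt b$. Since
$\|r'\|_2\le b=o(\sqrt b)$, also $\|P'\|_2\asymp\sqrt b$. By Parseval's
identity,
\[
b\asymp\|P'\|_2^2=8\pi^2\sum_{l\ge1}l^2a^{2l^2}\asymp a^2 .
\]
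We take logarithms. Since $|\ln d|=O(\ln q)$ by (\ref{range}), this yields
\[
4\pi^2d-\frac{q^2}{8d}=O(\ln q).
\]
With $d=tq/(4\sqrt2\,\pi)$ the left-hand side equals $\pi q(t-1/t)/\sqrt2$.
Therefore $|t-1|\le|t-1/t|=O(q^{-1}\ln q)$, which is the formula for $d_0$.
It implies $a\to0$ and $y\to\infty$, so $\tau\to0$. Now (\ref{flat}) shows
that $p\to1$ uniformly, and both limits follow from (\ref{viap}).
\hfill$\blacksquare$

\end{document}
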